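# Ellipsoidal state estimation and stabilization from delayed inequality measurements: a golden-ratio limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear discrete-time system, with known bounds on its initial state and disturbances, is observed by a memoryless sensor that compares a scalar output with $q-1$ thresholds. The thresholds must be fixed while the $d$ preceding answers are still unknown. Let $M$ be the product of the moduli of the unstable eigenvalues. We prove that every detectable time-invariant plant can be estimated with bounded error if $M^d(M-1)<q-1$, and that no weaker condition on $M$ suffices. The estimator is ellipsoidal and extends to any time-varying model that is known in advance, with sporadic measurements.

It follows that a controllable and detectable single-input plant of relative degree $d+1$ can be kept bounded from the sign of its output alone if $M^d(M-1)<1$, wherever its zeros lie. This bound is again sharp. For relative degree two, it says that $M$ is below the golden ratio.

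## 1. INTRODUCTION

Becis-Aubry [BA20] treats sporadic measurements as linear inequalities on the state, and encloses the state in an ellipsoid whose shape matrix follows a Kalman-like recursion. The bounds in these inequalities are given, so a measurement may bring no information. Suppose instead that the estimator can choose them. How much instability can inequality measurements then compensate?

For a sensor with memory and $q$ possible messages, the data-rate theorem gives the limit $M<q$, and a fixed transmission delay does not change it [TM04, NFZE07, MS09]. A comparator has no memory. Its threshold comes from the estimator, so any latency in the loop forces a question to be asked before the previous ones are answered. This happens even without a network. If the sensor only returns the sign of the output, the control input has to play the role of the threshold, and the relative degree acts as a delay.

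Probing a fixed quantizer with the input goes back at least to [Del89]. For thresholds that are retuned at every step, [CGV23] solves the first-order set-membership problem and gives numbers of thresholds that ensure boundedness in higher order. The sign-of-innovations filter [RGR06] leads to a modified Riccati recursion, but through a Gaussian approximation that can fail [SH09]. Closest to our subject is the search for a fixed number by delayed comparisons, solved in [ABS02] (see also [CV03]). There the number of distinguishable values obeys $Z_k=Z_{k-1}+Z_{k-d-1}$. An optimal strategy guesses the pending answers and discards $d$ questions after each wrong guess.

That strategy does not carry over directly to a state vector. The directions of the cuts are imposed by the dynamics, a small volume does not imply a small error, and the discarded questions may be the only ones that see some mode. We measure uncertainty by a functional that involves all scales, an idea inspired by the use of intrinsic volumes and Steiner polynomials in contextual search [PS18, LPS21]. Each question then has its own weight. The key fact, Lemma 4.3, is that equal weights are the worst case for delayed search.

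Let $\varphi>1$ solve $\varphi^{d+1}=\varphi^d+q-1$. With known disturbance bounds, we obtain the following.

- For any time-varying model known in advance, the error stays in a fixed multiple of a Riccati ellipsoid with correction coefficient $1-\varphi^{-2}$ and an arbitrarily small inflation per step (Theorem 4.5).
- Every detectable time-invariant plant with $M<\varphi$ can be estimated with bounded error. If disturbances act in all state directions, this is also necessary for plants with one eigenvalue outside the closed unit disc. For $\varphi\le M<q$, the answer depends on the plant and not only on $M$ (Corollary 5.4).
- For a controllable single-input plant of relative degree $d+1$, with disturbances in all state directions, stabilization from the sign of the output is equivalent to estimation with $q=2$ and delay $d$ (Theorem 5.5).

The case $d=0$ is included, but our subject is $d\ge1$. Section 2 formulates the problem. Sections 3 and 4 give the prediction and correction stages, Section 5 the stability results, and Section 6 some examples.

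**Notations and definitions**

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B$ the unit ball and $P^\dagger$ the pseudo-inverse. Symmetric matrices are ordered by positive semidefiniteness.
2. $\mathcal E(c,P):=c+P^{1/2}\mathcal B$ is a possibly degenerate ellipsoid.
3. A *body* is a nonempty compact convex set, possibly with empty interior. Its width along $g$ is $w(K,g):=\max_K g^\top z-\min_K g^\top z$.
4. For a unit vector $g$, $S_{g,t}:=I+(t-1)gg^\top$ stretches by $t$ along $g$.
5. $M(A):=\prod_i\max(1,|\mu_i|)$, where the $\mu_i$ are the eigenvalues of $A$, with multiplicity.
6. The integers $q\ge2$ and $d\ge0$ are fixed, and $\beta:=1-\varphi^{-2}$. For $M\ge1$, the inequalities $M<\varphi$ and $M^d(M-1)<q-1$ are equivalent.

## 2. PROBLEM FORMULATION

Consider the system

$$x_k=A_{k-1}x_{k-1}+R_{k-1}\nu_{k-1},\qquad x_0\in\mathcal E(\hat x_0,P_0)\subset\mathbb R^n,\quad \nu_k\in[-1,1]^m,\tag{1}$$

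$$y_k=f_k^\top x_k+\gamma_kv_k,\qquad \gamma_k\ge0,\quad |v_k|\le1,\quad k\ge1 .\tag{2}$$

Trajectories that respect these bounds are called *admissible*. The output $y_k$ is not available. Given thresholds $\theta_{k,1}\le\dots\le\theta_{k,q-1}$, the sensor returns the *answer* $a_k\in\{1,\dots,q\}$ such that

$$\theta_{k,a_k-1}<y_k\le\theta_{k,a_k},\qquad \theta_{k,0}:=-\infty,\quad\theta_{k,q}:=+\infty .$$

A step without measurement is modelled by $f_k=0$ and $\gamma_k=0$.

**Assumptions 2.1.**

1. $P_0>0$. The sequences $A_k,R_k,f_k,\gamma_k$ are known in advance, and are otherwise arbitrary.
2. The threshold rule has *delay* $d$: the thresholds at time $k$ are functions of $a_1,\dots,a_{k-d-1}$. The estimate $\hat x_k$ is a function of $a_1,\dots,a_k$.

**Definition 2.1.** The system is *trackable* if some such rule and estimator keep $\|x_k-\hat x_k\|$ bounded, uniformly in $k$ and over all admissible trajectories.

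**Aims 2.2.** We seek

1. a guaranteed ellipsoid for $x_k$, whose shape does not depend on the answers;
2. the largest instability for which all detectable time-invariant plants are trackable;
3. the corresponding limit for control with one fixed threshold.

## 3. Time update (prediction stage)

Fix $\lambda>1$. The shape matrices are defined by

$$P_{k/k-1}:=\lambda^2A_{k-1}P_{k-1}A_{k-1}^\top+R_{k-1}R_{k-1}^\top,\qquad
P_k:=P_{k/k-1}-\beta\,\frac{P_{k/k-1}f_kf_k^\top P_{k/k-1}}{f_k^\top P_{k/k-1}f_k+\gamma_k^2},\tag{3}$$

where the fraction is zero if its denominator is. This is the modified Riccati recursion of [SSF+04]. For $\gamma_k=0$, its correction is that of [BA20] with a constant coefficient.

We shall turn a window of $T$ steps into a static problem. For $\Pi>0$, let

$$U_g(\Pi):=\Pi-\beta\,\frac{\Pi gg^\top\Pi}{g^\top\Pi g}\quad(g\neq0),\qquad U_0(\Pi):=\Pi .$$

Then $u^\top U_g(\Pi)u=(1-\beta)u^\top\Pi u+\beta\min_s(u-sg)^\top\Pi(u-sg)$. Hence $U_g$ is monotone and positively homogeneous in $\Pi$, and $U_g(\Pi)\ge\varphi^{-2}\Pi$.

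**Lemma 3.1 (lifting of a window).** *Let $x_t=\hat x_t+P_t^{1/2}\xi$ and $N:=n+T(m+1)$. Put*

$$z:=\Big(\lambda^{-T}\xi,\ \big(\lambda^{j-T}\nu_{t+j-1},\,\lambda^{j-T}v_{t+j}\big)_{j=1}^T\Big)\in\mathbb R^N,\qquad c_j:=A_{t+j-1}\cdots A_t\,\hat x_t .$$

*There are matrices $X_0,\dots,X_T$ and vectors $g_1,\dots,g_T$, depending only on the model and $\lambda$, such that*

$$x_{t+j}=c_j+\lambda^{T-j}X_jz,\qquad y_{t+j}=f_{t+j}^\top c_j+\lambda^{T-j}g_j^\top z .$$

*Moreover, if $\Pi_0:=I$ and $\Pi_j:=U_{g_j}(\Pi_{j-1})$, then $X_j\Pi_jX_j^\top=P_{t+j}$.*

**Proof.** Let the matrix $J_j$ and the row $e_j^\top$ extract from $z$ its $j$-th $\nu$-block and its $j$-th $v$-entry. Set

$$X_0:=[P_t^{1/2}\ \ 0],\qquad X_j:=\lambda A_{t+j-1}X_{j-1}+R_{t+j-1}J_j,\qquad g_j:=X_j^\top f_{t+j}+\gamma_{t+j}e_j .$$

The first two identities follow from (1) and (2).

The matrix $X_{j-1}$ and the vectors $g_1,\dots,g_{j-1}$ vanish on the noise coordinates of index at least $j$. Thus $\Pi_{j-1}$ is block diagonal, with the identity on those coordinates. Write $Q:=P_{t+j/t+j-1}$ and $f:=f_{t+j}$. By induction,

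$$X_j\Pi_{j-1}X_j^\top=Q,\qquad X_j\Pi_{j-1}g_j=Qf,\qquad g_j^\top\Pi_{j-1}g_j=f^\top Qf+\gamma_{t+j}^2 .$$

Comparison with (3) gives the last identity. ❑

## 4. Measurement update (correction)

### 4.1 The size of a body

The Wills functional of a body $K\subset\mathbb R^N$ is

$$W(K):=\int_{\mathbb R^N}e^{-\pi\,\mathrm{dist}(z,K)^2}\,dz .$$

It equals the sum of the intrinsic volumes of $K$ [Had75]. It is therefore monotone, invariant under isometries and independent of the ambient dimension. It equals $1+\ell$ on a segment of length $\ell$. It also satisfies $W(K\cup L)+W(K\cap L)=W(K)+W(L)$ whenever $K$, $L$ and $K\cup L$ are bodies [Sch14].

For a parameter $\alpha\in(0,\frac12]$, to be chosen small, define

$$\Psi(K):=\alpha^2\int_0^\infty\log W(K/r)\;r^{\alpha-1}\,dr .$$

**Lemma 4.1.** *Let $K\subset\mathbb R^N$ be a body, $g$ a unit vector and $w:=w(K,g)$.*

1. *$\Psi$ is finite, monotone, invariant under isometries and continuous in the Hausdorff metric. For $t>0$ and any matrix $H$,*
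$$\Psi(tK)=t^\alpha\Psi(K),\qquad \Psi(HK)\le\|H\|^\alpha\Psi(K),\qquad(\operatorname{diam}K)^\alpha\le\Psi(K).$$
2. *Adding a segment of length $\ell$ to $K$ increases $\Psi$ by at most $2\ell^\alpha$.*
3. *For $t\ge1$, $\ \Psi(S_{g,t}K)\le\Psi(K)+(\alpha\log t+2\alpha^2t)\,w^\alpha$.*
4. *If $w>0$ and $C\subset K$ is a body of width $w'$ along $g$, then*
$$W(C)\le\frac{2N(1+w')}{w}\,W(K),\tag{4}$$
$$\Psi(C)\le\Psi(K)-\frac{(w^\alpha-w'^\alpha)^2}{2w^\alpha}+\alpha w^\alpha\log(4N).\tag{5}$$

The proof is in Appendix A.

### 4.2 Intersection of a body with the cells of one measurement

The next lemma says that a cut can share the size in any prescribed proportions. To first order in $\alpha$, its gain is weighted by $w^\alpha$, as is the cost of a stretch in Lemma 4.1.3.

**Lemma 4.2.** *Let $C\subset\mathbb R^N$ be a body of width $w>0$ along a unit vector $g$. Let $p_1,\dots,p_q>0$ sum to one. There are thresholds for $g^\top z$ and bodies $C_1,\dots,C_q\subset C$ with the following property. If $z\in C$ gives the answer $i$, then $z\in C_i$ and*

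$$\Psi(C_i)\le\Psi(C)-\alpha w^\alpha\log(1/p_i)+2Nq\,\alpha^2w^\alpha .\tag{6}$$

**Proof.** Let $[t_0,t_q]$ be the range of $g^\top z$ on $C$. For any $t_0\le t_1\le\dots\le t_q$, put

$$C_i:=C\cap\{t_{i-1}\le g^\top z\le t_i\},\qquad F_i:=\Psi(C_i)+\alpha w^\alpha\log(1/p_i).$$

By additivity, $\sum_iW(C_i/r)$ is $W(C/r)$ plus the values of $W$ on $q-1$ hyperplane sections of $C/r$. By (4) with $w'=0$, this is at most $(1+2Nqr/w)\,W(C/r)$. Concavity of the logarithm gives

$$\sum_ip_i\log\frac{W(C_i/r)}{p_i}\le\log W(C/r)+\frac{2Nqr}{w}.$$

Integrate this inequality over $r\le w$, and use $W(C_i/r)\le W(C/r)$ for $r>w$. For every choice of the $t_i$, we get

$$\sum_ip_iF_i\le\bar F:=\Psi(C)+2Nq\,\alpha^2w^\alpha .\tag{7}$$

Now choose $t_1,\dots,t_{q-1}$ in turn. Take for $t_i$ the largest number in $[t_{i-1},t_q]$ such that $t_i=t_{i-1}$ or $F_i\le\bar F$. It exists because the slice $C_i$, and hence $F_i$, is continuous in $t_i$.

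If $t_{q-1}=t_q$, every slice of positive width has $F_i\le\bar F$. Otherwise, maximality and continuity give $F_i\ge\bar F$ for all $i<q$. Then (7) forces $F_q\le\bar F$, and the same conclusion holds.

Use $t_1,\dots,t_{q-1}$ as thresholds, after lowering by one those that equal $t_0$. Every $z\in C$ then gives an answer $i$ such that $C_i$ contains $z$ and has positive width. ❑

### 4.3 Choice of the proportions

Pending answers will be guessed to equal $1$. After a correct guess at index $j$, question $j+1$ is usable. After a wrong one, the next usable question is $j+d+1$. The proportions are chosen so that all answers lead to the same total gain.

Let $\omega_1,\dots,\omega_T\ge0$ be weights. Put $G_j:=0$ for $j>T$, and proceed backwards. If $\omega_j=0$, let $G_j:=G_{j+1}$. Otherwise, let $G_j>G_{j+1}$ be the unique number for which

$$p_{j,1}:=e^{-(G_j-G_{j+1})/\omega_j},\qquad p_{j,2}=\dots=p_{j,q}:=e^{-(G_j-G_{j+d+1})/\omega_j}\tag{8}$$

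sum to one. It exists because this sum exceeds one at $G_j=G_{j+1}$ and decreases to zero as $G_j$ grows.

**Lemma 4.3 (equal weights are the worst case).** *$G_1\ge\log\varphi\,\sum_{j=1}^T\omega_j$.*

**Proof.** Let $\pi_1:=\varphi^{-1}$ and $\pi_2=\dots=\pi_q:=\varphi^{-(d+1)}$. These numbers sum to one by the definition of $\varphi$. Their entropy is $\kappa\log\varphi$, where $\kappa:=\pi_1+(d+1)(1-\pi_1)$. Gibbs' inequality $\sum_i\pi_i\log(1/p_{j,i})\ge\kappa\log\varphi$ reads

$$\pi_1(G_j-G_{j+1})+(1-\pi_1)(G_j-G_{j+d+1})\ge\omega_j\,\kappa\log\varphi .$$

This also holds when $\omega_j=0$, since $G_j$ is nonincreasing in $j$. Summed over $j$, the left side becomes $\pi_1G_1+(1-\pi_1)(G_1+\dots+G_{d+1})$, which is at most $\kappa G_1$. ❑

### 4.4 Correction over a window

**Theorem 4.4.** *For all $N$ and $T$, there is $\alpha=\alpha(N,T,d,q)\in(0,\frac12]$ with the following property. Let $K\subset\mathbb R^N$ be a body, let $g_1,\dots,g_T\in\mathbb R^N$, and put $\Pi:=U_{g_T}\circ\dots\circ U_{g_1}(I)$. There is a rule of delay $d$ for the measurements $g_1^\top z,\dots,g_T^\top z$ such that, for every $z\in K$, the answers determine a body $C\ni z$ with*

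$$\Psi(\Pi^{-1/2}C)\le e^\alpha\,\Psi(K).$$

*The rule does not use the answers at indices where $g_j=0$.*

**Proof.** The claim is trivial if $K$ is a point. Otherwise, rescale so that $\Psi(K)=1$ and each nonzero $g_j$ is a unit vector. Put

$$w_j:=w(K,g_j),\qquad\sigma:=\sum_jw_j^\alpha,\qquad\delta:=\frac1{2T\log\varphi},\qquad\omega_j:=\max(0,w_j^\alpha-\delta).$$

Then $w_j^\alpha\le1$ and $\sigma\le T$. Below, $O(\cdot)$ depends only on $N,T,d,q$.

*The rule.* Consider a procedure with state $(j,C)$, started at $(1,K)$. It stops when $j>T$. For $j\le T$ it acts as follows.

- If $\omega_j=0$, it moves to $(j+1,C)$.
- If $w(C,g_j)^\alpha<\omega_j$, it stops early.
- Otherwise it cuts $C$ by Lemma 4.2 with the proportions (8), and reads the answer $i$. It moves to $(j+1,C_1)$ if $i=1$, and to $(j+d+1,C_i)$ if $i\neq1$.

To set the thresholds at index $l$, run the procedure on the answers known up to $l-d-1$, with all later answers replaced by $1$. If this run cuts at $l$, use its thresholds. If not, use zero. This rule has delay $d$.

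Suppose that the run on the true answers cuts at $l$. Any cut it made at an index in $[l-d,l-1]$ had the answer $1$, since it would otherwise have jumped over $l$. The two runs therefore coincide up to $l$, and the thresholds used at $l$ are the right ones. By induction, $z\in C$ throughout the true run.

*The gain.* A cut that moves the index from $j$ to $j'$ has $w(C,g_j)^\alpha\ge\omega_j$. By (6) and (8), it lowers $\Psi$ by at least $\alpha(G_j-G_{j'})-2Nq\alpha^2$. Lemma 4.3 gives $G_1\ge\sigma\log\varphi-\frac12$. So if the run does not stop early, its final body satisfies

$$\Psi(C)\le1-\alpha\sigma\log\varphi+\tfrac\alpha2+2NqT\alpha^2 .\tag{9}$$

If it stops early at $j$, then $w_j^\alpha-w(C,g_j)^\alpha>\delta$. By (5), $\Psi(C)\le1-\delta^2/2+\alpha\log(4N)$. For small $\alpha$, this is at most $1-\alpha T\log\varphi$, so (9) holds again.

*The change of metric.* Let $L_0:=I$ and $L_j:=S_{h_j,\varphi}L_{j-1}$, where $h_j$ is the unit vector along $L_{j-1}^{-\top}g_j$. If $g_j=0$, let $L_j:=L_{j-1}$. Since $S_{h,\varphi}^{-2}=I-\beta hh^\top$, we have

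$$L_j^{-1}L_j^{-\top}=U_{g_j}\big(L_{j-1}^{-1}L_{j-1}^{-\top}\big).$$

Thus $L_T$ equals $\Pi^{-1/2}$ up to an orthogonal factor on the left. As $\|L_{j-1}\|\le\varphi^T$,

$$w(L_{j-1}C,h_j)=\frac{w(C,g_j)}{\|L_{j-1}^{-\top}g_j\|}\le\varphi^Tw_j .$$

Applying Lemma 4.1.3 to each stretch gives

$$\Psi(L_TC)\le\Psi(C)+\varphi^{T\alpha}(\alpha\log\varphi+2\alpha^2\varphi)\,\sigma=\Psi(C)+\alpha\sigma\log\varphi+O(\alpha^2).$$

With (9), this is at most $1+\alpha/2+O(\alpha^2)$, which is below $e^\alpha$ for small $\alpha$. ❑

### 4.5 The overall state estimation algorithm

Choose $T>d$ with $\lambda^T\ge e^2n\varphi^d$. Let $N:=n+T(m+1)$, and take $\alpha$ from Theorem 4.4. At the time $t=lT$, the algorithm holds an estimate $\hat x_t$ and a centred ellipsoid $D_l$ such that $x_t\in\hat x_t+P_t^{1/2}D_l$. It starts with $D_0:=\mathcal B$.

**Algorithm 1** (one window)

1. Form $c_j,X_j,g_j$ as in Lemma 3.1, and set $K:=\lambda^{-T}D_l\times[-1,1]^{T(m+1)}$.
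2. Apply the rule of Theorem 4.4 to $K$, with $g_1,\dots,g_d$ replaced by zero. Convert its thresholds for $g_j^\top z$ into thresholds for $y_{t+j}$. Use zero thresholds in the first $d$ steps.
3. Output $\hat x_{t+j}:=c_j$ for $0<j<T$.
4. From the final body $C$, form $C':=(P_{t+T}^\dagger)^{1/2}X_TC$. By John's theorem in the affine hull of $C'$, find a point $c'$ and a centred ellipsoid $D_{l+1}$ with $c'+\frac1nD_{l+1}\subset C'\subset c'+D_{l+1}$.
5. Output $\hat x_{t+T}:=c_T+P_{t+T}^{1/2}c'$.

**Theorem 4.5.** *Under Assumptions 2.1, for every $\lambda>1$, Algorithm 1 has delay $d$ and guarantees*

$$x_k\in\mathcal E(\hat x_k,\varsigma P_k)\qquad\text{for all }k\ge0$$

*on every admissible trajectory. The constant $\varsigma$ depends only on $n,m,d,q,\lambda$.*

**Proof.** The pair $(\hat x_t,D_l)$ depends on the answers up to time $t$, and it first affects the thresholds of time $t+d+1$. So the rule has delay $d$.

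The vector $z$ of Lemma 3.1 lies in $K$, hence in $C$. Since $\Pi_T>0$, the matrices $X_T$ and $P_{t+T}$ have the same range. Therefore $x_{t+T}\in c_T+P_{t+T}^{1/2}C'$, and the enclosure is passed on to the next window.

Let $\Pi$ be the matrix of Theorem 4.4 in step 2. We have $\Pi_d\ge\varphi^{-2d}I$, so monotonicity and homogeneity of the $U_g$ give $\Pi\le\varphi^{2d}\Pi_T$. By Lemma 3.1,

$$\big\|(P_{t+T}^\dagger)^{1/2}X_T\Pi^{1/2}\big\|\le\varphi^d .$$

Theorem 4.4 and Lemma 4.1.1 now yield $\Psi(D_{l+1})\le n^\alpha\Psi(C')\le(en\varphi^d)^\alpha\Psi(K)$. By Lemma 4.1.2, $\Psi(K)\le\lambda^{-T\alpha}\Psi(D_l)+3T(m+1)$. With our choice of $T$,

$$\Psi(D_{l+1})\le e^{-\alpha}\Psi(D_l)+3T(m+1)(en\varphi^d)^\alpha,\qquad\Psi(D_0)\le3n .$$

Hence $\Psi(D_l)\le\Lambda$ for all $l$, where $\Lambda$ depends only on $n,m,d,q,\lambda$. In particular $D_l\subset\Lambda^{1/\alpha}\mathcal B$, and $\|z\|\le\Lambda^{1/\alpha}+\sqrt N$ in every window.

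For $0\le j<T$, the bound $\Pi_j\ge\varphi^{-2T}I$ gives $X_jX_j^\top\le\varphi^{2T}P_{t+j}$. Since $x_{t+j}-\hat x_{t+j}=\lambda^{T-j}X_jz$, we may take $\varsigma:=(\lambda\varphi)^{2T}(\Lambda^{1/\alpha}+\sqrt N)^2$. ❑

**Remark 4.1.** The memory does not grow with time, and the model only has to be known one window ahead. On the other hand, $\varsigma$ is very large and the thresholds require volume computations. We make no claim of numerical efficiency.

## 5. Algorithm properties and stability analysis

From now on, $A,R,f,\gamma$ are constant.

**Theorem 5.1.** *If $(A,f^\top)$ is detectable and $M(A)<\varphi$, then the system is trackable.*

**Proof.** By Theorem 4.5, it suffices to bound (3) for some $\lambda>1$. The computation is classical [Eli05, BMF07].

Take $\lambda$ so close to one that $\bar A:=\lambda A$ has no eigenvalue on the unit circle, $(\bar A,f^\top)$ is detectable, and $M(\bar A)<\varphi$. Choose a vector $L$ such that $F:=\bar A-Lf^\top$ keeps the stable eigenvalues of $\bar A$ and has $1/\bar\mu$ in place of each unstable eigenvalue $\mu$. With $b_i:=f^\top F^iL$,

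$$1-\sum_{i\ge0}b_i\zeta^{-i-1}=\frac{\det(\zeta I-\bar A)}{\det(\zeta I-F)} .$$

The right side has modulus $M(\bar A)$ on the unit circle. Parseval's identity gives $\sum_ib_i^2=M(\bar A)^2-1<\varphi^2-1$.

Let $Q_k:=P_{k/k-1}$ and $s_k:=f^\top Q_kf$. Completing a square in $L$ gives

$$Q_{k+1}\le FQ_kF^\top+\frac{s_k}{\varphi^2-1}LL^\top+\frac{\gamma^2}{\beta}LL^\top+RR^\top .$$

As $F$ is stable, $s_{k+1}\le\text{const}+(\varphi^2-1)^{-1}\sum_{i<k}b_i^2s_{k-i}$. So $s_k$ is bounded, and then so are $Q_k$ and $P_k\le Q_k$. ❑

For the converse and for control, we need the fact that robust boundedness implies exponential contraction.

**Lemma 5.2.** *Let $\operatorname{rank}R=n$ and let the system be trackable. There are $\rho>1$ and $c,E>0$ such that, for all $T\ge1$ and $r>0$, some rule of delay $d$ has the following property. If*

$$z_{k+1}=Az_k+\eta_k,\qquad\|z_0\|\le r,\qquad\|\eta_k\|\le cr\rho^{-T},$$

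*and $f^\top z_k$ is measured with noise of modulus at most $c\gamma r\rho^{-T}$, then the first $T$ answers determine $z_T$ within $Er\rho^{-T}$.*

The proof is in Appendix B. For $j\ge1$, let $\psi_j>1$ solve

$$\psi_j^{d+1}=\psi_j^d+\sum_{i=0}^{j-1}\binom di(q-1)^{i+1}.$$

Thus $\psi_1=\varphi$. Also $\psi_j<q$ for $j\le d$, and $\psi_j=q$ for $j>d$.

**Theorem 5.3.** *If $\operatorname{rank}R=n$ and the system is trackable, then $|\det A_{|V}|<\psi_j$ for every $A$-invariant subspace $V$ of dimension $j\ge1$.*

**Proof.** Apply Lemma 5.2 with $r=1$, no disturbances and $z_0\in V\cap\mathcal B$. A *cell of time $k$* is a nonempty set formed by all such $z_0$ that give the same first $k$ answers. Cells are convex. Let $Z_k$ be their number, with $Z_k:=1$ for $k\le0$.

A threshold can split a convex set only if its functional is nonconstant and the set meets its hyperplane. Each such threshold adds at most one piece. Let $B(l,i)$ be the largest number of answer strings that $l$ measurements with fixed thresholds produce on an affine space of dimension $i$. Then $B(0,i)=B(l,0)=1$ and

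$$B(l,i)\le B(l-1,i)+(q-1)B(l-1,i-1).$$

Hence $B(l,i)\le\sum_{s\le i}\binom ls(q-1)^s$.

Inside a cell of time $k-d-1$, all thresholds up to time $k$ are fixed. Each of the $q-1$ hyperplanes of time $k$ therefore splits at most $B(d,j-1)$ of the cells of time $k-1$ that it contains. Consequently

$$Z_k\le Z_{k-1}+(q-1)B(d,j-1)\,Z_{k-d-1},$$

and $Z_k\le\psi_j^{k+d}$ by induction.

The map $z_0\mapsto z_T$ sends each cell of time $T$ into a ball of radius $E\rho^{-T}$. Comparing volumes in $V$ gives $|\det A_{|V}|^{T}\le\psi_j^{T+d}(E\rho^{-T})^j$. Letting $T\to\infty$, we get $|\det A_{|V}|\le\psi_j\rho^{-j}<\psi_j$. ❑

**Corollary 5.4.** *Consider detectable plants with $\operatorname{rank}R=n$, and let $M\ge1$.*

1. *All plants with $M(A)=M$ are trackable if and only if $M^d(M-1)<q-1$.*
2. *A plant with at most one eigenvalue outside the closed unit disc, counted with multiplicity, is trackable if and only if $M(A)<\varphi$.*
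3. *Some plant with $M(A)=M$ is trackable if and only if $M<q$. A trackable plant with $j$ eigenvalues outside the disc, where $1\le j\le d$, has $M(A)<\psi_j<q$.*

**Proof.** Apply Theorem 5.3 to the invariant subspace of the eigenvalues outside the disc. With Theorem 5.1, this proves point 2 and the necessity in point 3. Point 1 follows by considering a scalar plant.

For the existence in point 3, take an observable pair of order $n=d+1$ with characteristic polynomial $\zeta^n-\mu$, where $|\mu|=M<q$. The sequence $s_k:=f^\top x_k$ satisfies $s_{k+n}=\mu s_k$ up to a bounded term. Each residue class of $k$ modulo $n$ is thus a scalar plant. Its previous answer is $d+1$ steps old, so it is measured without delay, and Theorem 5.1 with $d=0$ tracks it. By observability, $x_k$ is a linear function of $s_{k-n+1},\dots,s_k$ up to a bounded term. ❑

**Remark 5.1.** The coefficient $\beta$ in Theorem 4.5 cannot be increased. With a larger one and $\lambda$ close to one, (3) would be bounded for the scalar plant $A=\varphi$, $f=R=1$, which is not trackable.

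We turn to a sensor that cannot be adjusted at all. Consider

$$x_{k+1}=Ax_k+bu_k+R\nu_k,\tag{10}$$

with the same bounds as before. The controller chooses $u_k\in\mathbb R$ knowing only which of $y_1,\dots,y_k$ are positive. Call the plant *sign-stabilizable* if some controller keeps $x_k$ bounded, uniformly in time and over all admissible initial states and disturbances. The relative degree is $d+1$ when $f^\top A^ib=0$ for $i<d$ and $f^\top A^db\neq0$.

**Theorem 5.5.** *Let $(A,b)$ be controllable, let $\operatorname{rank}R=n$, and let the relative degree be $d+1$. The plant (10) is sign-stabilizable if and only if the uncontrolled system is trackable with $q=2$ and delay $d$. In that case a finite-state controller suffices.*

*In particular, let $(A,f^\top)$ be detectable and $M:=M(A)$. Then $M^d(M-1)<1$ is sufficient, whatever the zeros. It is also necessary if at most one eigenvalue lies outside the closed unit disc.*

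**Proof.** If $c_{k+1}=Ac_k+bu_k$, then $z_k:=x_k-c_k$ is an uncontrolled trajectory. The sensor compares $f^\top z_k+\gamma v_k$ with $-f^\top c_k$, and

$$f^\top c_{k+d+1}=f^\top A^{d+1}c_k+(f^\top A^db)\,u_k .\tag{11}$$

Given a stabilizing controller, take $c_0=0$. By (11), the thresholds $-f^\top c_k$ form a rule of delay $d$. The estimate $-c_k$ of $z_k$ has error $x_k$, which is bounded.

Conversely, assume trackability. We use cycles of $n+d+T$ steps. At the start $t$ of a cycle, the controller knows a point $c_t$ with $\|x_t-c_t\|\le r_0$, where $r_0\ge1$. At time $t':=t+n+d$ we then have $\|z_{t'}\|\le r:=\Gamma r_0$, where $\Gamma$ depends only on $A$, $R$ and $d$.

With the constants of Lemma 5.2, choose $T$ such that $E\Gamma\rho^{-T}\le1$. Then choose $r_0$ so large that it covers the initial uncertainty and $cr\rho^{-T}\ge\max(1,\sup\|R\nu\|)$. The cycle is as follows.

1. The first $n$ inputs steer $c$ to zero.
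2. The next $T$ inputs use (11) to impose, at times $t'+1,\dots,t'+T$, the thresholds of Lemma 5.2 for the initial state $z_{t'}$. The threshold at time $k+d+1$ needs only the answers up to time $k$, so $u_k$ is causal.
3. The last $d$ inputs are zero. At time $t'+T$, the estimate of $z_{t'+T}$ is added to $c$.

The error after step 3 is at most $Er\rho^{-T}\le r_0$, so the cycle can be repeated.

From the moment $c$ vanishes until it is next steered to zero, $c$ and $u$ are functions of the $T$ answers of step 2. They therefore take finitely many values, the same in every cycle. So the controller has finitely many states, and $x_k=c_k+z_k$ is bounded. The last assertions follow from Theorem 5.1 and Corollary 5.4. ❑

## 6. NUMERICAL EXAMPLES

The values below are roots of the defining polynomials.

| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\varphi$ for $q=2$ | 2 | 1.618 | 1.466 | 1.380 | 1.325 |
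| $\psi_2$ for $q=2$ | 2 | 2 | 1.864 | 1.748 | 1.659 |
| $\varphi$ for $q=3$ | 3 | 2 | 1.696 | 1.544 | 1.451 |

Take minimal realizations, with disturbances in all state directions, of

$$\frac1{\zeta(\zeta-1.7)},\qquad\frac1{\zeta^2-1.9},\qquad\frac{\zeta-3}{\zeta(\zeta-1.9)} .$$

The first plant is not sign-stabilizable, although $M=1.7$ is below the data-rate limit $2$. The second has the same relative degree and a larger $M$, yet it is sign-stabilizable, by the construction in Corollary 5.4. The third has relative degree one and is sign-stabilizable despite its unstable zero.

Now sample a disturbed scalar plant with pole $a>0$ at period $h$, and let its single threshold have latency $\tau=dh$. It is trackable exactly when $e^{a\tau}(e^{ah}-1)<1$, that is, when

$$\frac1h>\frac{a}{\log(1+e^{-a\tau})} .$$

The required bit rate grows like $ae^{a\tau}$. A sensor with memory needs only a rate above $a/\log2$, for any latency.

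## 7. CONCLUSION

For detectable time-invariant plants with known disturbance bounds, $M^d(M-1)<q-1$ is the weakest condition on $M$ that guarantees bounded estimation from delayed inequality measurements. For controllable plants and $q=2$, the same condition governs stabilization from the sign of the output, with $d+1$ equal to the relative degree.

Two questions remain open. For a given plant with several unstable eigenvalues, Theorems 5.1 and 5.3 leave a gap, which no criterion based on $M$ alone can close when $d\ge1$. We also do not know whether the coefficient $1-\varphi^{-2}$ can be attained when the measurement times and directions are not known a window in advance.

## Appendix A. Proof of Lemma 4.1

We first establish four bounds on $W$, using

$$W(K)=\int_0^\infty\operatorname{vol}(K+s\mathcal B)\,2\pi s\,e^{-\pi s^2}ds .$$

*(a) If $\|H\|\le1$, then $W(HK)\le W(K)$.* By the singular value decomposition, it suffices to treat $H=S_{g,t}$ with $0\le t\le1$. We use the argument of [RS58]. On each line parallel to $g$, the upper end of $S_{g,t}K+s\mathcal B$ is a maximum of affine functions of $t$, and the lower end is a minimum of such functions. The set of lines that meet it does not depend on $t$. So its volume is convex in $t\in\mathbb R$. It is also even in $t$, by reflection, and hence nondecreasing for $t\ge0$.

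*(b) If $J$ is a segment of length $\ell$, then $W(K+J)\le(1+\ell)W(K)$.* Let $g$ be the direction of $J$. Integration along lines parallel to $g$ gives $W(K+J)=W(K)+\ell\,W(S_{g,0}K)$. Now apply (a).

*(c) For $t\ge1$, $W(S_{g,t}K)\le\min\{t,\,1+(t-1)w\}\,W(K)$.* The first bound follows from $S_{g,t}K+s\mathcal B\subset S_{g,t}(K+s\mathcal B)$. The second follows from (b), since $S_{g,t}K$ lies in the sum of $K$ and a segment of length $(t-1)w$.

*(d) Inequality (4).* Let $I_K(t)$ be the integral of $e^{-\pi\,\mathrm{dist}(z,K)^2}$ over the hyperplane $g^\top z=t$. Choose $p\in K$ with $|g^\top p-t|\ge w/2$. For $s\in[0,1]$, the homothety $z\mapsto(1-s)z+sp$ does not increase the distance to $K$. Hence

$$W(K)\ge\frac w2\,I_K(t)\int_0^1(1-s)^{N-1}ds=\frac{w}{2N}\,I_K(t).$$

The body $C$ lies in a strip of width $w'$, and $I_C\le I_K$. At distance $\tau$ outside the strip, $I_C\le e^{-\pi\tau^2}\sup I_K$. Integrating in $t$ gives $W(C)\le(w'+1)\sup I_K$, which proves (4).

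We now pass to $\Psi$. For a segment of length $\ell$,

$$\Psi=\alpha^2\int_0^\infty\log(1+\ell/r)\,r^{\alpha-1}dr=\frac{\pi\alpha}{\sin\pi\alpha}\,\ell^\alpha\in[\ell^\alpha,2\ell^\alpha].$$

With (b), this proves point 2. With monotonicity, it gives the diameter bound. Finiteness and Hausdorff continuity follow from point 2, because a ball lies in a sum of $N$ segments. Homogeneity is a change of variable, and with (a) it completes point 1.

For point 3, apply (c) to $K/r$. Use the first bound for $r\le w$ and the second for $r>w$. The increase of $\Psi$ is at most

$$\alpha w^\alpha\log t+\frac{\alpha^2(t-1)}{1-\alpha}\,w^\alpha\le(\alpha\log t+2\alpha^2t)\,w^\alpha .$$

For (5), inequality (4) gives $W(C/r)\le(4Nr/w)\,W(K/r)$ when $w'\le r\le w$. Use monotonicity for the other values of $r$, and substitute $s=r^\alpha$:

$$\Psi(K)-\Psi(C)\ge\int_{w'^\alpha}^{w^\alpha}\Big(\log\frac{w^\alpha}{s}-\alpha\log(4N)\Big)ds .$$

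The bound $\log(w^\alpha/s)\ge1-s/w^\alpha$ finishes the proof. ❑

## Appendix B. Proof of Lemma 5.2

After subtracting a known free trajectory, assume that $\hat x_0=0$. Choose $c_0>0$ such that $c_0\mathcal B$ lies in both $\mathcal E(0,P_0)$ and $R[-1,1]^m$. Take a rule and an estimator whose error is at most $E_0$. Put $\bar x_k:=A^d\hat x_{k-d}$ for $k\ge d$, and $\bar x_k:=0$ for $k<d$. There is a constant $E_1$ with $\|x_k-\bar x_k\|\le E_1$ on all admissible trajectories. Fix $\varepsilon>0$ with $\varepsilon\|A\|E_1\le c_0/2$, and let $\rho:=1+\varepsilon$.

Suppose that $\|z_0\|\le c_0$, that $\|\eta_k\|\le c_0\rho^{-T}/2$, and that the measurement noise $n_k$ satisfies $|n_k|\le\gamma\rho^{-T}$. We run the given rule and estimator on the virtual trajectory

$$x_k:=\rho^kz_k-s_k,\qquad s_0:=0,\quad s_{k+1}:=\rho As_k+\varepsilon A\bar x_k .$$

The shift $s_k$ depends only on $a_1,\dots,a_{k-d-1}$. Comparing $f^\top x_k+\rho^kn_k$ with $\theta$ amounts to comparing $f^\top z_k+n_k$ with $\rho^{-k}(\theta+f^\top s_k)$. This defines a rule of delay $d$ for $z$. Moreover,

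$$x_{k+1}=Ax_k+\varepsilon A(x_k-\bar x_k)+\rho^{k+1}\eta_k .$$

If the virtual trajectory is admissible up to a time $k<T$, this disturbance has norm at most $c_0$, and $|\rho^{k+1}n_{k+1}|\le\gamma$. By induction, it is admissible up to time $T$. Thus $\rho^{-T}(\hat x_T+s_T)$ estimates $z_T$ within $E_0\rho^{-T}$.

Scaling by $r/c_0$ proves the lemma with $c:=\min(\frac12,1/c_0)$ and $E:=E_0/c_0$. ❑
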